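# On Choosing m as Well as an Oracle in the m Out of n Bootstrap, for Every Statistic and Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel and Sakov asked whether m can be picked from the data so that the m out of n bootstrap has the same order of accuracy as with the best m. Positive answers have required expansions or other knowledge of the statistic. We answer the question for sampling without replacement, an arbitrary statistic and an arbitrary distribution. The oracle is charged its true bias and its true stochastic error in Kolmogorov distance, each made monotone in m, plus m/n. We give one rule which is within a factor of order $\log\log n$ of this oracle for every n. No procedure can reduce that factor, even when the statistic and the distribution are held fixed. Nevertheless, the same rule is within a universal constant of the oracle for all n outside a set of small logarithmic density. The rule rests on a finite sample confidence band for the subsampling distribution whose width adapts to the actual error. We apply the results to confidence bounds for extreme percentiles.

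*AMS subject classification.* Primary 62G09; secondary 62G20, 62G32, 60E15.

*Key words and phrases.* m out of n bootstrap, subsampling, choice of m, oracle inequality, U-statistics of growing degree.

## 1 Introduction

Resampling m out of n observations without replacement estimates the limit law of any statistic that has one, provided $m\to\infty$ and $m/n\to0$ (Politis and Romano [1994], Bickel et al. [1997]). This generality is the reason for using the method. Its accuracy, however, depends heavily on m, and the theory for choosing m has been far less general than the method.

Politis et al. [1999] describe calibration and minimum volatility rules. Politis et al. [2001] prove consistency for data-dependent choices confined to a suitable deterministic range. A rule due to Bickel, Götze and van Zwet minimizes the distance between resampling distributions at neighboring values of m. Götze and Račkauskas [2001] proved it rate optimal under conditions that must be verified for each statistic. Bickel and Sakov [2005] did so assuming expansions in powers of m and n for both the true and the bootstrap distribution. Question (1) of their Section 3.3 asks whether the selected m always matches the best m in order of magnitude.

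Without expansions there are two obstacles. First, the stochastic error is that of a U-process of growing degree, and even its order is unknown. Second, there are about $\log n$ scales to choose from, and guarding against all of them has a cost. In this paper we remove the first obstacle and determine the cost of the second. Our main results are as follows.

1. For every statistic, every distribution and every n, one rule is within a factor of order $\log\log n$ of the oracle defined in (3) below.
2. There is a statistic for which every procedure loses a factor of this order, at some fixed distribution, for infinitely many n.
3. Such n are rare. For every statistic and distribution, the same rule is within a constant of the oracle outside a set of sample sizes of logarithmic density at most $\delta$. The constant depends only on $\delta$ and the confidence level.

Thus the answer to the question is negative for every rule if all n are counted, and positive for one rule if a thin set of n is excused.

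Our rule is of the type introduced by Lepski [1990]. That the cost of such a rule depends on the length of a zone of insensitivity was shown by Spokoiny and Willrich [2019] for Gaussian regression. Iterated logarithms as a price of adaptation are known in tail index estimation (Carpentier and Kim [2015], Boucheron and Thomas [2015]). The contrast between uniform and fixed-parameter asymptotics is the theme of Brown et al. [1997]. We know of no precedent for the count over sample sizes that gives the third result.

Bernstein inequalities for U-statistics are given by Arcones [1995] and Maurer [2019], and empirical versions by Peel et al. [2010]. They either use the variance of the whole kernel or have a second term larger than m/n. Closer to our Lemma 1 are the linearizations of Minsker [2024] and Ritzwoller and Syrgkanis [2024], which also use symmetrization and hypercontractivity. The latter bound the remainder in the maximum norm by m/n times logarithms, and also use half-samples. A constant-factor result requires removing all logarithms, which we do.

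Some limits should be stated. Sampling with replacement is covered only when it is close to sampling without replacement, as it is for the maximum. In particular we make no claim about second order correctness at $m=n$. The absolute constant in the rule has not been evaluated, Monte Carlo error is ignored, and we report no simulations.

Section 2 defines the oracle and the rule. Section 3.1 gives the confidence band, Section 3.2 the oracle inequalities and Section 3.3 the lower bound. Section 4 treats estimated centering and extrema. Three lemmas are proved in the Appendix.

## 2 The rule

Let $X_1,X_2,\dots$ be iid from F on any measurable space. For each m let $T_m$ be a real measurable function of m observations, and let $L_m$ be the cdf of $T_m(X_1,\dots,X_m)$. Nothing need link the $T_m$ for different m. Let L be the cdf to be estimated, normally the limit of $L_m$. We write $\|\cdot\|$ for the sup norm. Unless stated otherwise, C and c are positive absolute constants which may change from line to line.

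The subsampling distribution $L_{m,n}(x)$ is the proportion of ordered m-tuples of distinct indices in $\{1,\dots,n\}$ for which $T_m\le x$. Its mean is $L_m(x)$. It is an average of empirical cdfs of $\lfloor n/m\rfloor$ independent variables (Hoeffding [1963]), so the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\sigma(m,n)\equiv E\|L_{m,n}-L_m\|\le C\sqrt{m/n}.\tag{1}$$

This bound can be far too large, as it is when the linear term of the U-statistic nearly vanishes. We therefore work with $\sigma$ itself. By Jensen's inequality and the triangle inequality,

$$\max\{\|L_m-L\|,\ \tfrac12\sigma(m,n)\}\le E\|L_{m,n}-L\|\le\|L_m-L\|+\sigma(m,n).\tag{2}$$

Let $m_j=2^j$, $p_j=m_j/n$ and $J=\lfloor\log_2n\rfloor-1$. Put $\bar\sigma_j=\max_{i\le j}\sigma(m_i,n)$ and

$$\beta_j=\sup_{i\ge j}\|L_{m_i}-L\|,\qquad s_j=s_j(n)=\bar\sigma_j+p_j,\qquad \lambda_n=\min_{0\le j\le J}\max(\beta_j,s_j).\tag{3}$$

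We call $\lambda_n$ the oracle error. Suppose that, up to constant factors, the bias decreases and the stochastic error increases with m. Then by (2), $\lambda_n$ has the exact order of $\min_j\{E\|L_{m_j,n}-L\|+p_j\}$.

The supremum in $\beta_j$ prevents the oracle from profiting from an accident. For example, let $T_1=0$, $T_2=1$ and $T_m=\max_iX_i$ for $m>2$, with Bernoulli data of mean either 0 or $n^{-2}$. One of $m=1,2$ gives L exactly, but no procedure can tell which. The term $p_j$ is also needed, as we show in Section 3.3. We do not know whether the maximum in $\bar\sigma_j$ can be dispensed with.

To motivate the rule, note that the distance between two values of m on the same data mixes bias and noise. The distance between two halves of the data at the same m contains only noise. Let $k=\lfloor n/2\rfloor$. For $\varepsilon\in\{-1,1\}^k$, let $X^\varepsilon$ be the half-sample that contains $X_{2i-1}$ if $\varepsilon_i=1$ and $X_{2i}$ otherwise. With $E_\varepsilon$ denoting the average over all signs, put

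$$\hat\sigma(m,n)=E_\varepsilon\|L_{m,k}(X^\varepsilon)-L_{m,k}(X^{-\varepsilon})\|.$$

The rule has one parameter, $t\ge1$, which sets the confidence level.

1. For $0\le j\le J$ compute $Y_j=L_{m_j,n}$ and $\hat\sigma_j=\max_{i\le j}\hat\sigma(m_i,n)$.
2. With $C_1$ the absolute constant of Theorem 1, put $r_j(u)=3C_1(\sqrt u\,\hat\sigma_j+up_j)$.
3. Let $\hat\jmath$ be the smallest j such that
$$\|Y_i-Y_j\|\le4r_i\big(t+2\log(1+i-j)\big)\quad\text{for all } j<i\le J.\tag{4}$$
4. Take $\hat m=m_{\hat\jmath}$ and $\hat L=Y_{\hat\jmath}$.

## 3 General behavior of the rule

### 3.1 Accuracy of the half-sample estimate

**Theorem 1.** There is an absolute constant $C_1\ge1$ with the following property. For any $T_m$, F, $m\le n/2$ and $t\ge1$, write $p=m/n$, $\sigma=\sigma(m,n)$ and $\hat\sigma=\hat\sigma(m,n)$. Then, with probability at least $1-e^{-t}$,

$$\|L_{m,n}-L_m\|\le C_1(\sqrt t\,\hat\sigma+tp),\tag{5}$$

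$$\hat\sigma\le C_1(\sigma+tp),\qquad \sigma\le C_1(\hat\sigma+tp).\tag{6}$$

We use four known inequalities. In them $q\ge2$, and $|f|_q=(E_\varepsilon|f|^q)^{1/q}$ is a norm over uniform signs with the data held fixed.

**(F.1)** If f is a Walsh polynomial, homogeneous of degree r, then $|f|_q\le q^{r/2}|f|_2$ (Bonami [1970]). If $r=1$, then also $|f|_2\le\sqrt3\,|f|_1$ (Khintchine's inequality).

**(F.2)** If all $|c_i|\le1$, then $(q\sum c_i^2)^{1/2}\le C|\sum\varepsilon_ic_i|_q+q$. This follows from the lower bound $|\sum\varepsilon_ic_i|_q\ge c\,(q\sum_{i>q}c_i^2)^{1/2}$, valid for $|c_1|\ge|c_2|\ge\cdots$ (Hitczenko [1993]).

**(F.3)** Let $Z=E_\varepsilon\|\sum\varepsilon_i\eta_i\|$, where the $\eta_i$ are independent random functions with $\|\eta_i\|\le1$. Each of the bounds $Z\ge EZ/2-q$ and $Z\le2EZ+2q$ fails with probability at most $e^{-q}$. The same holds for a sum of independent variables in $[0,1]$. See Boucheron et al. [2013], Section 3.3 and Theorem 6.12.

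**(F.4)** Let S be a sum of iid centered random functions bounded by 1, and let $w^2=\sup_x\operatorname{Var}S(x)$. Then $\|S\|\le2E\|S\|+C(w\sqrt q+q)$ with probability at least $1-e^{-q}$. This is Talagrand's inequality; see Boucheron et al. [2013], Theorem 12.5.

All our functions are right continuous, so the suprema are over countable sets.

For fixed m let $h_x$ be the average of $1(T_m\le x)$ over permutations of its arguments. Define

$$K(y;x)=Eh_x(y,X_2,\dots,X_m),\qquad \xi_i=K(X_i;\cdot)-L_m,$$

$$S_n=\sum_{i\le n}\xi_i,\qquad e_n=E\|S_n\|,\qquad w^2=n\sup_x\operatorname{Var}\xi_1(x).$$

Each $\xi_i$ is a centered difference of two cdfs. The sequence $e_n$ is nondecreasing and subadditive. Lemma 1 (see the Appendix) states that

$$L_{m,n}-L_m=pS_n+R_n,\qquad (E\|R_n\|^q)^{1/q}\le Cqp\quad\text{for } 4\le q\le1/(4p).\tag{7}$$

**Proof of Theorem 1.** Put $q=t+4$. All the left sides in (5) and (6) are at most 1, so by taking $C_1\ge60$ we may assume $qp\le1/12$. Since $k\ge n/3$, (7) applies at both sample sizes n and k.

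Let $\eta_i=\xi_{2i-1}-\xi_{2i}$, so that $\|\eta_i\|\le1$. Then

$$D(\varepsilon)\equiv L_{m,k}(X^\varepsilon)-L_{m,k}(X^{-\varepsilon})=\frac mk\sum_{i\le k}\varepsilon_i\eta_i+R_k(X^\varepsilon)-R_k(X^{-\varepsilon}).\tag{8}$$

Put $Q=\big|\,\|R_k(X^\varepsilon)-R_k(X^{-\varepsilon})\|\,\big|_q$ and $Z=E_\varepsilon\|\sum\varepsilon_i\eta_i\|$. Each $X^\varepsilon$ is an iid sample, so $(EQ^q)^{1/q}\le Cqp$. The $\eta_i$ are symmetric, so $e_k\le EZ\le2e_k$. Also $e_k\le e_n\le3e_k$.

Choose x with $n\operatorname{Var}\xi_1(x)\ge w^2/2$ and let $V=\sum_{i\le k}\eta_i(x)^2$. Then $EV\ge w^2/3$. By Markov's inequality, (F.3) and (F.4), the following hold together with probability at least $1-6e^{-q}\ge1-e^{-t}$:

$$\|R_n\|\le Cqp,\qquad Q\le Cqp,\qquad EZ/2-q\le Z\le2EZ+2q,$$

$$V\ge w^2/6-q,\qquad \|S_n\|\le2e_n+C(w\sqrt q+q).$$

We work on this event. By (7) and (8), $|\sigma-pe_n|\le Cp$ and $|\hat\sigma-(m/k)Z|\le Q$. These give (6), and also $pe_n\le C(\hat\sigma+qp)$. Thus (5) will follow from

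$$pw\sqrt q\le C(\sqrt q\,\hat\sigma+qp).\tag{9}$$

Since $w\le C(\sqrt V+\sqrt q)$, (F.2) and (8) give

$$pw\sqrt q\le C\big(|D(\cdot)(x)|_q+qp\big).$$

Let $D_r$ be the part of degree r in the Walsh expansion of $D(\varepsilon)(x)$. Only odd r occur. Inequality (17) of the Appendix, applied to our k pairs, gives $|D_r|_2\le2(m/k)^{r/2}$. By (F.1), the terms with $r\ge3$ together have $L^q$ norm at most $Cqp$ and $L^1$ norm at most $Cp$. Using (F.1) again,

$$|D_1|_q\le C\sqrt q\,|D_1|_1\le C\sqrt q\,(\hat\sigma+p).$$

This proves (9). □

### 3.2 Optimality of $\hat m$

Set $s_{J+1}=\infty$ and let $j_*=j_*(n)$ be the smallest j with $\beta_j\le s_{j+1}$. If $j<j_*$, then $\beta_j\ge\beta_{j_*-1}\ge\max(\beta_{j_*},s_{j_*})$. If $j>j_*$, then $s_j\ge\max(\beta_{j_*},s_{j_*})$. Hence

$$\lambda_n=\max(\beta_{j_*},s_{j_*}),\qquad\text{and}\qquad \lambda_n\le\beta_{j_*-1}\ \text{ if } j_*\ge1.\tag{10}$$

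Write $\ell_n=\log\log n$. Call a set $\mathcal E$ of integers *$\delta$-thin* if

$$\sum_{n\in\mathcal E,\ n\le N}\frac1n\le\delta\log N\quad\text{for all }N\ge2.$$

**Theorem 2.** Let $(T_m)$, F and L be arbitrary, and let $t\ge1$. For each $n\ge16$, the following hold with probability at least $1-3e^{-t}$.

(a) In all cases,
$$\|\hat L-L\|\le Ct^{3/2}\big(\beta_{j_*}+\bar\sigma_{j_*}\sqrt{\ell_n}+p_{j_*}\ell_n\big)\le Ct^{3/2}\ell_n\lambda_n.$$

(b) For each $0<\delta\le1$ there is a nonrandom $\delta$-thin set $\mathcal E$, determined by $(T_m)$, F, L, t and $\delta$, such that if $n\notin\mathcal E$ then
$$\|\hat L-L\|\le K(t,\delta)\,\lambda_n,\qquad K(t,\delta)=Ct^2\log^2(2t/\delta).$$

(c) If $\beta_{j+d}\le M2^{-\alpha d}\beta_j$ for all $j,d\ge0$ and some $M,\alpha>0$, then $\|\hat L-L\|\le K'\lambda_n$, with no exceptional n. Here $K'$ depends only on t, M and $\alpha$.

The hypothesis of (c) follows from the one-term expansion of $L_m$ assumed by Bickel and Sakov [2005], when its coefficient is not zero. No expansion of the resampling distribution is needed. The bounds also hold, with larger constants, for $\|\hat L-L_n\|$ if the supremum defining $\beta_j$ is extended to all $m\ge m_j$, because then $\|L_n-L\|\le\beta_J$.

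**Proof.** Write $\mu_i=L_{m_i}$ and $t_i=t+2\log(1+|i-j_*|)$. Apply Theorem 1 to each $m_i$ at level $t_i$. The failure probabilities sum to less than $3e^{-t}$, and we work on the event that none fails.

For $l\le i$,
$$t_lp_l\le\{t_i+2\log(1+i-l)\}2^{l-i}p_i\le2t_ip_i.$$
Taking maxima in (6), and using (5), we get for every i

$$\|Y_i-\mu_i\|\le r_i(t_i),\qquad s_i\le r_i(t_i),\qquad \hat\sigma_i\le C(\bar\sigma_i+t_ip_i).\tag{11}$$

The radius $r_i(u)$ is nondecreasing in both i and u. For $i>j_*$ we have $\beta_{j_*}\le s_i$, and so

$$\|Y_i-Y_{j_*}\|\le r_i(t_i)+r_{j_*}(t)+2\beta_{j_*}\le4r_i(t_i).$$

Thus $j_*$ satisfies (4), and $\hat\jmath\le j_*$.

Put $d=j_*-\hat\jmath$ and $u=t+2\log(1+d)$. For $\hat\jmath\le i\le j_*$ we have $t_i\le u$, and (4) gives $\|Y_i-Y_{\hat\jmath}\|\le4r_i(u)$. Therefore

$$\|\mu_i-\mu_{\hat\jmath}\|\le6r_i(u)\quad\text{for }\hat\jmath\le i\le j_*,\tag{12}$$

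$$\|\hat L-L\|\le\min\{\beta_{j_*}+5r_{j_*}(u),\ \ \beta_{\hat\jmath}+r_{\hat\jmath}(u)\}.\tag{13}$$

(a) By (11), $r_{j_*}(u)\le C\{\sqrt u\,(\bar\sigma_{j_*}+tp_{j_*})+up_{j_*}\}$. Since $d\le J$, we have $u\le Ct\ell_n$. Insert these in the first bound of (13).

(b) For $\hat\jmath\le i\le j_*$, (11) gives

$$6r_i(u)\le Cu^2s_i\le W(d)s_i,\qquad W(d)=A\log^2(e+d),\quad A=Ct^2.\tag{14}$$

By (12), $\hat\jmath$ is then plausible in the sense of Lemma 3. Lemma 2 shows that $s_j(n')\le C(n/n')^{1/4}s_j(n)$ for $n'\ge n$, so Lemma 3 applies.

Let $h_0$ be a power of two. Lemma 3 gives an exceptional set which is $Ct\,h_0^{-1/2}$-thin. We make it $\delta$-thin by taking $h_0$ of order $(t/\delta)^2$. For n outside it, one of two things happens.

- If $d<2h_0^2$, the first bound of (13) is at most $\{1+W(2h_0^2)\}\lambda_n$.
- Otherwise $\beta_{\hat\jmath}\le8\lambda_n$ and $W(d)s_{\hat\jmath}\le\lambda_n$, and the second bound of (13) is at most $9\lambda_n$.

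Both are at most $K(t,\delta)\lambda_n$.

(c) By (12) and (14), $\beta_{\hat\jmath}\le\beta_{j_*}+2W(d)s_{j_*}\le3W(d)\lambda_n$. If $d\ge1$, then (10) gives

$$\lambda_n\le\beta_{j_*-1}\le M2^{-\alpha(d-1)}\beta_{\hat\jmath}\le3M2^{-\alpha(d-1)}W(d)\lambda_n.$$

Since $\lambda_n>0$, this bounds d in terms of t, M and $\alpha$. Now use the first bound of (13). □

**Corollary 1.** Let $\omega_n\to\infty$, however slowly. There is a sequence $t=t(n)$, depending only on $(\omega_n)$, such that for every $(T_m)$, F and L,
$$P(\|\hat L-L\|\le\omega_n\lambda_n)\to1$$
as $n\to\infty$ through a set of logarithmic density one.

**Proof.** Choose $N_k\ge16$ with $N_{k+1}\ge N_k^2$ and $\omega_n\ge K(k,1/k)$ for $n>N_k$. For $N_k<n\le N_{k+1}$, use Theorem 2(b) with $t=k$ and $\delta=1/k$. If N lies in this range, the sum of $1/n$ over the exceptional $n\le N$ is at most

$$O(1)+\Big(\frac1k+\sum_{i<k}\frac{2^{i+1-k}}i\Big)\log N=o(\log N).\qquad\square$$

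### 3.3 The exceptional sample sizes cannot be removed

The next result applies to all estimators, including those that know the statistic and make no use of resampling.

**Theorem 3.** There are a sequence of statistics $(T_m)$, a family $\mathcal F$ and a constant $c>0$ such that $L_m$ converges to a nondegenerate limit $L_F$ for each $F\in\mathcal F$, and the following holds. For every sequence of estimators $\tilde L_n(X_1,\dots,X_n)$ there is a fixed $F\in\mathcal F$ with

$$\limsup_{n\to\infty}P_F\big(\|\tilde L_n-L_F\|>c\,\ell_n\lambda_n(F)\big)\ge\tfrac12.$$

By (2), $\min_j\|Y_j-L\|=O_p(\lambda_n)$. So no rule has an error that is $O_p$ of the best realized error for all F.

**Proof.** *The statistic.* Take $n_1$ large and $n_{k+1}\ge e^{n_k}$. Let $\mathcal J_k$ consist of the multiples j of $\lceil\ell_{n_k}\rceil$ with $n_k^{0.6}\le2^j\le n_k^{0.7}$, and let $\mathcal J=\bigcup_k\mathcal J_k$. For $j\in\mathcal J_k$ put

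$$\pi_j=\frac{\ell_{n_k}}{2n_k},\qquad g_j=(1-\pi_j)^{-2^j}.$$

If $n_1$ is large, then $1+2^j\pi_j\le g_j\le1+2^{j+1}\pi_j$ and $\prod_{\mathcal J}g_j<2$.

Let $A\subset\mathcal J$ contain at most one point of each $\mathcal J_k$. Under $F_A$ an observation has independent coordinates V and $Z_j$, $j\in\mathcal J$. Here V is uniform on $(0,1)$, $Z_j$ is Bernoulli$(\pi_j)$ for $j\notin A$, and $Z_j=0$ for $j\in A$. These $F_A$ form $\mathcal F$.

Let $T_m=0$ if both of the following hold, and $T_m=1$ otherwise:

- $V(X_1)\le\frac12\prod_{j\in\mathcal J,\,2^j\le m}g_j$;
- $Z_j(X_i)=0$ whenever $j\in\mathcal J$ and $i\le2^j\le m$.

For $0\le x<1$ we get $L_m(x)=\frac12\prod_{j\in A,\,2^j\le m}g_j$. This converges to $L_A(x)=\frac12\prod_{j\in A}g_j$.

*The oracle.* A given observation is among the first $2^j$ entries in a fraction $2^j/n$ of the m-tuples. Replacing it changes $L_{m,n}(0)$ by at most $1/n$, plus $2^j/n$ for each j with $2^j\le m$ at which the old or the new $Z_j$ equals 1. The Efron–Stein inequality yields

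$$\sigma(m,n)\le n^{-1/2}\Big(1+\sum_{j\in\mathcal J\setminus A,\ 2^j\le m}2^j\sqrt{2\pi_j}\Big).$$

Fix $n=n_k$ with k large, and write $\ell=\ell_n$. The earlier blocks contribute at most $Cn^{-1/2}\log n$ to $\sigma$. The later blocks contribute at most $1/n$ to the bias.

If $A\cap\mathcal J_k=\emptyset$, a grid value of order $\sqrt n$ shows that $\lambda_n\le Cn^{-1/2}\log n$. If $A\cap\mathcal J_k=\{j\}$, then

$$\beta_j\le1/n,\qquad \bar\sigma_j\le Cn^{-1/2}\log n+C2^{j-\ell}\sqrt\ell/n,\tag{15}$$

and so $\lambda_n\le C2^j/n$.

*Testing.* Let $A\cap\mathcal J_k=\emptyset$ and $A_j=A\cup\{j\}$ for $j\in\mathcal J_k$. Then $\|L_{A_j}-L_A\|\ge2^j\ell/(4n)$, while both oracle errors are at most $C2^j/n$. Say that $\tilde L_n$ succeeds for $A'$ if $\|\tilde L_n-L_{A'}\|\le c\,\ell\lambda_n(F_{A'})$. For small c it cannot succeed for both A and $A_j$ on the same data.

The likelihood ratio of the sample under $A_j$ against A is $(1-\pi_j)^{-n}1(Z_j(X_i)=0\text{ for all }i\le n)$. Under A these ratios are independent with mean 1. Their average has variance at most

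$$\frac{(1-\pi_j)^{-n}}{|\mathcal J_k|}\le\frac{C\ell}{\sqrt{\log n}}\to0.$$

Hence the probability of failure under A, plus the average probability of failure under the $A_j$, is at least $1-o(1)$, uniformly in A.

*A fixed distribution.* Draw A at random, independently across blocks. Its intersection with $\mathcal J_k$ is empty with probability 1/2, and is a uniformly chosen point otherwise. The expected probability of failure at $n_k$ is then at least $1/2-o(1)$. By Fatou's lemma, its limit superior over k is at least 1/2 for some A. □

**Comment.** If $p_j$ were deleted from (3), then by (15) the oracle errors above would be at most $C2^{j-\ell}\sqrt\ell/n$. The same proof would force a factor larger than $\sqrt{\log n}$. So Theorem 2(a) fails without that term.

## 4 Confidence bounds for extrema

### 4.1 Estimated centering

For confidence bounds, $T_m=a_m(\hat\theta_m-b_m(F))$, where $a_m$ is known and $b_m(F)$ is not. A shift does not change $\hat\sigma$, which can therefore still be computed. The $Y_j$ must be replaced by plug-in versions $\hat Y_j$. We assume:

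**(A)** For a known $\gamma>0$,
$$\|\hat Y_i-L_{m_i}\|\le\|Y_i-L_{m_i}\|+\zeta_{i,n}\,p_i^\gamma,$$
where the variables $\max_i\zeta_{i,n}/\log(e+|i-j|)$, indexed by $(j,n)$, form a tight family.

**Theorem 4.** Assume (A). Run the rule with $\hat Y_j$ in place of $Y_j$, and with $r_j(u)+tu\,p_j^\gamma$ in place of $r_j(u)$. Add $p_j^\gamma$ to $s_j$ in (3). Then Theorem 2(b) and (c) hold, with constants depending also on $\gamma$, and with $3e^{-t}$ replaced by a quantity which tends to 0 as $t\to\infty$, uniformly in n. Corollary 1 also holds, with $t(n)$ depending on $(\omega_n)$ and $\gamma$.

**Proof.** Since $t_i\ge\log(e+|i-j_*|)$, condition (A) gives $\zeta_{i,n}\le t\,t_i$ for all i, outside an event whose probability tends to 0 as $t\to\infty$. The first two inequalities of (11) then hold for the modified quantities. Since $t\le u$, so does (14). The modified $s_j(n)$ satisfy the hypothesis of Lemma 3 with exponent $\min(\gamma,1/4)$. The proofs used nothing else. □

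Consider first the usual root $T_m=m^\gamma(\hat\theta_m-\theta)$, with $\theta$ replaced by $\hat\theta_n$. Suppose the $L_m$ have uniformly bounded densities and converge to L. The plug-in estimate is $\hat L_{m,n}(x)=L_{m,n}(x+p^\gamma T_n)$, where $p=m/n$. So (A) holds with $\zeta_{i,n}$ a constant multiple of $|T_n|$.

For an asymptotically linear estimator, the shift can cancel part of the noise, and then $\lambda_n$ overstates the true error. This is the only way it can happen.

**Proposition 1.** Suppose in addition that $\sup_nE|T_n|<\infty$, and that there is no subsequence along which $T_n=\sum_{i\le n}\psi_n(X_i)+o_p(1)$ for some functions $\psi_n$. Then, along every sequence $m=o(n)$,

$$E\|\hat L_{m,n}-L\|+p\ \asymp\ \|L_m-L\|+\sigma(m,n)+p+p^\gamma.$$

**Proof.** L is Lipschitz, so $E\|\hat L_{m,n}-L\|$ and $E\|L_{m,n}-L\|$ differ by $O(p^\gamma)$. By (2), it suffices to show that the left side is not $o(p^\gamma)$ along any subsequence.

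Suppose it is, and take x with $L'(x)>0$. Then $L_{m,n}(x)-L(x-p^\gamma T_n)=o_p(p^\gamma)$. By (7), since $p=o(p^\gamma)$,

$$L'(x)\,T_n=p^{-\gamma}\{L(x)-L_m(x)-pS_n(x)\}+o_p(1).$$

This is a representation of the excluded kind. □

The condition on subsequences holds, for instance, whenever L is not infinitely divisible.

### 4.2 Optimality of $\hat m$ for the maximum

Now let $\hat\theta_m=\max_{i\le m}X_i$ and $b_m=F^{-1}(1-1/m)$, with known $a_m>0$ such that $L_m$ converges to an extreme value law L. The grid starts at $m=2$, which changes nothing in the proofs.

Assume that F has a continuous positive density f on the interior of its support, which is an interval. Assume the von Mises condition of Bickel and Sakov [2005]: $[(1-F)/f]'$ has a finite limit at the upper end point. Assume finally that the densities of the $L_m$, $m\ge2$, are uniformly bounded. The exponential, normal, Gumbel and uniform laws all qualify.

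Let $\hat F_n$ be the empirical cdf and $\hat b_m=\hat F_n^{-1}(1-1/m)$. We use the bootstrap with replacement,

$$\hat Y_j(x)=\hat F_n(\hat b_m+x/a_m)^m,\qquad m=m_j.$$

**Corollary 2.** Under these assumptions (A) holds with $\gamma=1/2$. Hence, for any $\omega_n\to\infty$, the rule of Theorem 4 with a suitable $t(n)$ satisfies

$$\|\hat L-L\|\le\omega_n\min_j\big(\beta_j+\sqrt{m_j/n}\big)\tag{16}$$

with probability tending to 1, along a set of n of logarithmic density one.

**Proof.** Constants here may depend on F. Suppose r observations exceed a given level. The probability that a resample misses them all is $(1-r/n)^m$ with replacement and $\prod_{0\le i<m}(1-r/(n-i))_+$ without. For $m\le n/2$ these differ by at most

$$m\,\frac{2rm}{n^2}\,(1-r/n)^{m-1}\le2p.$$

With $\Delta=a_m(\hat b_m-b_m)$, the bound on the densities therefore gives

$$\|\hat Y_j-L_m\|\le\|Y_j-L_m\|+2p+C\min(1,|\Delta|).$$

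Write $\hat b_m=F^{-1}(1-\Theta/m)$. Then $\Theta/m$ is the uniform order statistic of rank $\lfloor n/m\rfloor+1$. Under the von Mises condition, the derivative of $v\mapsto a_mF^{-1}(1-v/m)$ is bounded on $[1/2,3/2]$, uniformly in m. Hence $\min(1,|\Delta|)\le C\min(1,|\Theta-1|)$.

The binomial Chernoff bounds give
$$P\{\min(1,|\Theta-1|)>y\sqrt p\}\le2e^{-y^2/4}.$$
A union bound over the grid proves (A). By (1), the modified $s_j$ is of order $\sqrt{p_j}$, and Theorem 4 gives (16). □

No second order condition on the tail is needed. If $\hat c$ is the $\alpha$ quantile of $\hat L$, then $|L_n(\hat c)-\alpha|\le\|\hat L-L\|+\|L_n-L\|$. Thus (16) controls the critical value in the upper confidence bound $\max_iX_i-\hat c/a_n$ for $F^{-1}(1-1/n)$.

## A Appendix

**Lemma 1.** Let $p=m/n$ and $R_n=L_{m,n}-L_m-pS_n$. Then $(E\|R_n\|^q)^{1/q}\le Cqp$ whenever $4\le q\le1/(4p)$.

**Proof.** Let $X_i^+=X_i$, and let $X_1^-,\dots,X_n^-$ be an independent sample from F. For $\varepsilon\in\{-1,1\}^n$, let $U(\varepsilon)$ be the subsampling distribution computed from $(X_i^{\varepsilon_i})$. Expand it in Walsh functions:

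$$U=\sum_rU_r,\qquad U_r(\varepsilon)=\sum_{|A|=r}\hat U(A)\prod_{i\in A}\varepsilon_i.$$

The constant term $U_0=E_\varepsilon U$ is a cdf.

*Increments.* Fix the data and $-\infty\le x<y$. We have $U(y)-U(x)=E_If_I$, where I is a uniform m-subset of the indices and $f_I(\varepsilon)$ is $h_y-h_x$ evaluated at $(X_i^{\varepsilon_i})_{i\in I}$. The function $f_I$ takes values in $[0,1]$, and $\hat f_I(A)=0$ unless $A\subset I$. Since $P(A\subset I)\le p^{|A|}$, the Cauchy–Schwarz inequality gives

$$\{E_I\hat f_I(A)\}^2\le p^{|A|}E_I\hat f_I(A)^2.$$

Sum over $|A|=r$, and use Parseval's identity and $f_I^2\le f_I$. We obtain

$$|U_r(y)-U_r(x)|_2^2\le p^r\{U_0(y)-U_0(x)\}.\tag{17}$$

This holds for any fixed array of pairs.

*Chaining.* For each $l\ge0$, choose one point from each nonempty level set of $x\mapsto\lfloor2^lU_0(x)\rfloor$. There are at most $2^l+1$ such points. For $l\ge1$, join each to the point chosen for its cell at level $l-1$. Across such a link, $U_0$ changes by at most $2^{1-l}$. Only finitely many levels are needed, since $U_0$ takes finitely many values and, by (17), $U_r$ is constant wherever $U_0$ is. By (F.1) and (17), for $q\ge4$,

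$$\big|\,\|U_r\|\,\big|_q\le(qp)^{r/2}\sum_{l\ge0}(2^l+1)^{1/4}2^{(1-l)/2}\le C(qp)^{r/2}.\tag{18}$$

Exchanging $X_i^+$ and $X_i^-$ preserves the law of the data. So $U_r(\varepsilon)$ has the same law for every $\varepsilon$, and (18) gives $(E\|U_r(\mathbf 1)\|^q)^{1/q}\le C(qp)^{r/2}$, where $\mathbf 1=(1,\dots,1)$.

*The remainder.* Let the signs now be iid with $P(\varepsilon_i=1)=\rho$, independent of the data, and put

$$\phi(\rho)=E\{U(\varepsilon)\mid X^+\}=\sum_r(2\rho-1)^rE\{U_r(\mathbf 1)\mid X^+\}.$$

Then $\phi(1)=L_{m,n}$ and $\phi(0)=L_m$. To first order in $\rho$ at most one sign is positive, so

$$\phi'(0)=\sum_i\{E(L_{m,n}\mid X_i)-L_m\}=pS_n.$$

Consequently

$$R_n=\phi(1)-\phi(0)-\phi'(0)=\sum_rc_rE\{U_r(\mathbf 1)\mid X^+\},\qquad c_r=1+(2r-1)(-1)^r.$$

Here $c_0=c_1=0$ and $|c_r|\le2r$. By Jensen's inequality and $qp\le1/4$,

$$(E\|R_n\|^q)^{1/q}\le C\sum_{r\ge2}r(qp)^{r/2}\le Cqp.\qquad\square$$

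The next lemma says that the true noise falls at a polynomial rate from its current level, whatever that level is. This is false for averages of general bounded functions in the sup norm. The proof uses the monotonicity of cdfs, together with replacement under a smooth maximum as in Chatterjee [2005] and Chernozhukov et al. [2013].

**Lemma 2.** For $n'\ge n\ge m$,
$$\sigma(m,n')+m/n'\le C(n/n')^{1/4}\{\sigma(m,n)+m/n\}.$$

**Proof.** If $m/n>1/16$, use (1). Otherwise Lemma 1 with $q=4$ shows that $\sigma(m,n)+m/n$ is within absolute constant factors of $(m/n)(e_n+1)$, and likewise for $n'$. Since $e_n$ is nondecreasing, it suffices to prove, for integers $B\ge1$, that

$$e_{Bn}\le CB^{3/4}(e_n+1).\tag{19}$$

For $i\le Bn$ put $\alpha_i=\varepsilon_i/(3\sqrt B)$ and $\alpha_i'=\varepsilon_i\chi_i$. Here the $\varepsilon_i$ are uniform signs, the $\chi_i$ are Bernoulli$(1/B)$, and all are independent. Both multipliers are centered and bounded by 1, and $\operatorname{Var}\alpha_i'=9\operatorname{Var}\alpha_i$.

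Fix $\xi_1,\dots,\xi_{Bn}$, and for $l\ge0$ let $I_l=\{i:2^{-l-1}<\|\xi_i\|\le2^{-l}\}$. We claim that, for any bounded function z,

$$E\Big\|z+\sum_{i\in I_l}\alpha_i\xi_i\Big\|\le E\Big\|z+\sum_{i\in I_l}\alpha_i'\xi_i\Big\|+C2^{-l}\log(2+2^l|I_l|).\tag{20}$$

To prove this, let $H=\sum_{i\in I_l}\{K(X_i;\cdot)+L_m\}$, and partition the line by the value of $\lfloor2^lH\rfloor$. There are at most $2^{l+1}|I_l|+1$ cells. For x and y in the same cell, $\sum_{I_l}|\xi_i(x)-\xi_i(y)|\le2^{-l}$. Hence, for any multipliers $|a_i|\le1$, the norm $\|z+\sum a_i\xi_i\|$ is within $2^{-l}$ of

$$\max_\nu\Big(z_\nu+\sum_ia_iv_{i\nu}\Big).$$

Here $\nu$ runs over pairs of a cell and a sign, $z_\nu$ is the supremum of $\pm z$ on the cell, and $v_{i\nu}$ is $\pm\xi_i$ at a fixed point of the cell.

Replace the maximum by $\Phi(y)=\tau\log\sum_\nu e^{y_\nu/\tau}$ with $\tau=2^{1-l}$. The error is of the order allowed in (20). For fixed y and i, let $\varphi(a)=\Phi(y+av_i)$. Then $\tau\varphi''(a)$ is the variance of $v_{i\nu}$ under weights proportional to $\exp\{(y_\nu+av_{i\nu})/\tau\}$.

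Since $|v_{i\nu}|\le\tau/2$, the normalized weights for $|a|\le1$ are within a factor e of those at $a=0$. A variance is a minimum of weighted sums of squares, so $\varphi''(0)/e\le\varphi''(a)\le e\varphi''(0)$. Taylor's formula and $e^2<9$ now give

$$E\varphi(\alpha_i)-\varphi(0)\le\frac e2\varphi''(0)\operatorname{Var}\alpha_i\le\frac1{2e}\varphi''(0)\operatorname{Var}\alpha_i'\le E\varphi(\alpha_i')-\varphi(0).$$

Replacing the multipliers one at a time proves (20).

Next we bound $E|I_l|$. By monotonicity, for $0<h<1$, $\|\xi_1\|$ is at most $h/2$ plus the largest absolute value or left limit of $\xi_1$ at the quantiles of $L_m$ whose levels are multiples of $h/2$. There are at most $C/h$ of these. Chebyshev's inequality gives $P(\|\xi_1\|>h)\le Ch^{-3}w^2/n$, and so $E|I_l|\le C8^lBw^2$.

Moreover $w\le2e_n+1$. Indeed, if $S_n(x)$ has variance $v^2\ge1$, its fourth moment is at most $4v^4$, and Hölder's inequality gives $E|S_n(x)|\ge v/2$.

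Apply (20) to each group in turn, conditioning on the multipliers of the other groups. Then average over the $\xi_i$, using the concavity of the logarithm. The result is

$$E\Big\|\sum\alpha_i\xi_i\Big\|\le E\Big\|\sum\alpha_i'\xi_i\Big\|+C(1+\log B+e_n).$$

By symmetrization, the left side is at least $e_{Bn}/(6\sqrt B)$. With $M=\sum\chi_i$, the first term on the right is at most $2Ee_M\le2E(M/n+1)e_n=4e_n$. Thus $e_{Bn}\le C\sqrt B\,(e_n+1+\log B)$, which implies (19). □

The last lemma is deterministic. It shows that a rule can stop far short of the oracle, and be hurt by doing so, only in one of two situations. Either many scales are near the balance of bias and noise at once, or the bias is flat over many scales and then drops abruptly. Each situation uses up many of the $\log_2N$ available scales, and lasts for only a short range of n.

**Lemma 3.** Let $\mu_0,\mu_1,\dots$ be a bounded sequence in a normed space, L a point of that space, and $\beta_j=\sup_{i\ge j}\|\mu_i-L\|$. Let $s_j(n)>0$ be defined for $2^{j+1}\le n$, be nondecreasing in j, and satisfy

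$$s_j(n')\le C_2(n/n')^\kappa s_j(n)\quad\text{for } n'\ge n,$$

where $\kappa>0$. Define $j_*$ and $\lambda_n$ as in Section 3.2, and let $W(d)=A\log^2(e+d)$ with $A\ge1$. Call $j\le j_*$ *plausible* at n if

$$\|\mu_i-\mu_j\|\le W(j_*-j)\,s_i(n)\quad\text{for all } j\le i\le j_*.$$

Then, for each power of two $h_0$, there is a $C_3h_0^{-1}\log(2Ah_0)$-thin set $\mathcal E$, with $C_3$ depending only on $C_2$ and $\kappa$, such that the following holds. If $n\notin\mathcal E$, j is plausible at n and $j_*-j\ge2h_0^2$, then

$$\beta_j\le8\lambda_n\qquad\text{and}\qquad W(j_*-j)\,s_j(n)\le\lambda_n.\tag{21}$$

**Proof.** Call $\sum1/n$ the weight of a set of integers. Constants may depend on $C_2$ and $\kappa$. Fix i, $a>0$ and $M\ge1$. Any two sample sizes with $a/M\le s_i(n)\le a$ have ratio at most $(C_2M)^{1/\kappa}$. Hence

$$\{n:a/M\le s_i(n)\le a\}\ \text{ has weight at most }\ C\log(2M).\tag{22}$$

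Let $\mathcal E$ be the set of n at which some plausible j with $j_*-j\ge2h_0^2$ violates (21). Take such an $n\le N$ and such a j. Let $h\ge h_0$ be the power of two with $2h^2\le j_*-j<8h^2$. Put $W_h=W(8h^2)$ and $k=j_*-h$, so that $k-j\ge h^2$.

Plausibility gives $\|\mu_i-\mu_{j_*}\|\le2W_hs_{j_*}$ for $j\le i\le j_*$. Therefore

$$\beta_j\le\beta_{j_*}+2W_hs_{j_*}\le3W_h\lambda_n.\tag{23}$$

We bound the weight of the n that have a given h, in two cases.

*Case 1: $W_hs_k>\lambda_n$.* For each of the h indices $k\le i<j_*$, the definition of $j_*$ and (23) give

$$s_i\le s_{i+1}<\beta_i\le3W_h\lambda_n\le3W_h^2s_i.$$

So n belongs to at least h of the sets $\{n:\beta_i/(3W_h^2)\le s_i(n)\le\beta_i\}$. At most $\log_2N$ indices i can occur, and $\beta_i$ does not depend on n. By (22), the weight in this case is at most $Ch^{-1}\log(2W_h)\log N$.

*Case 2: $W_hs_k\le\lambda_n$.* The second inequality of (21) holds, so $\beta_j>8\lambda_n$. Plausibility gives $\|\mu_i-\mu_k\|\le2\lambda_n$ for $j\le i\le k$. Hence $\beta_j\le\beta_k+2\lambda_n$, and so $\beta_k>6\lambda_n$. Since $\beta_{k+h}=\beta_{j_*}\le\lambda_n$, we obtain

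$$k\ge h^2,\qquad \beta_{k-h^2}\le2\beta_k,\qquad \beta_{k+h}<\beta_k/2.\tag{24}$$

Property (24) does not involve n. If $k<k'$ both had it, with $h\le k'-k\le h^2$, then

$$\beta_{k'}\le\beta_{k+h}<\beta_k/2\le\beta_{k'-h^2}/2\le\beta_{k'},$$

which is impossible. So any $h^2$ consecutive integers contain at most h indices satisfying (24). As these indices are at least $h^2$, no more than $h^{-1}\log_2N$ of them lie below $\log_2N$.

For a given k we have $j_*=k+h$. From (23) and $\lambda_n<\beta_k/6$,

$$\beta_k/(4W_h)\le s_{k+h}(n)\le\beta_k.$$

By (22), the weight in this case is also at most $Ch^{-1}\log(2W_h)\log N$.

Finally, $\log(2W_h)\le C\log(2Ah)$. Summing over $h=h_0,2h_0,4h_0,\dots$ bounds the weight of $\mathcal E\cap[1,N]$ by $C_3h_0^{-1}\log(2Ah_0)\log N$. □
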